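# Sparse graph reconstruction for reduced second-order networks: log log r extra nodes are necessary and sufficient

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how sparse the graph of a reduced diffusively coupled network can be made without changing its transfer function. We consider proportionally damped models of order $r$ whose smallest stiffness eigenvalue is simple, and realize them by connected networks with unit masses and uniform self-loops. On $r$ nodes, the complete graph may be unavoidable. With $k$ extra nodes, we show that some minimal models still require $\Omega(r^{1+1/(2^{k+1}-1)})$ edges. Conversely, $4k+2$ extra nodes achieve this edge count for every model, up to a factor $O((k+1)\log^2 r)$. Hence $\Theta(\log\log r)$ extra nodes are sufficient, and in the worst case necessary, to reach $r(\log_2 r)^3$ edges. For $r\ge4$ we also identify the spectra that force a complete graph, and realize each of them with one extra node and fewer than $2r$ edges. A ten-mode example illustrates the construction.

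**Keywords:** second-order networks, diffusive coupling, graph reconstruction, Laplacian inverse eigenvalue problem, lower bounds

## 1 Introduction

The cost of simulating or building a mass-spring-damper network depends on its couplings as well as its nodes. Model reduction controls the number of nodes, but the resulting network may contain every possible edge. A reduced model on $r$ nodes can then have more couplings than the sparse system it replaces.

Yu, Cheng, Scherpen and Xiong [1] reduce a proportionally damped network in two steps. They first compute a low-order model, and then transform its stiffness matrix into $\lambda I+L$, with $L$ a graph Laplacian. The second step asks for a Laplacian with prescribed eigenvalues. To remove edges, they solve a system of nonlinear equations, and they observe that its solvability depends on the eigenvalues and on the number of edges removed. How much sparsity can be guaranteed is left open.

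Every positive list of eigenvalues is realizable on a complete graph [2, 3, 4], and no other graph realizes all lists on the same number of nodes [3, 5]. Exact conditions are known for stars and some small graphs [5]. Spectral sparsification gives $O(r/\varepsilon^2)$ edges but changes the eigenvalues by relative errors up to $\varepsilon$ [3, 6]. Exactness can be retained by doubling the order, as in [7]. For instance, a star with two edges of weight $\mu$ for each prescribed eigenvalue $\mu$ contains the list in its spectrum. We are not aware of earlier edge bounds between these two extremes of no extra nodes and about $r$ extra nodes.

In this paper, we allow $k$ extra nodes, whose additional modes are neither excited nor observed. We keep the unit masses, uniform self-loops and proportional damping used in the reconstruction of [1]. The worst-case number of edges turns out to have exponent $1+2^{-\Theta(k)}$, apart from logarithmic factors. The lower bound applies to every reconstruction method, and to a set of spectra with nonempty interior. The upper bound holds for all positive spectra, with arbitrary multiplicities and condition number. Both concern exact reconstruction, so the $\mathcal H_2$ error of the reduction step is unaffected.

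The recursion in the lower bound, one application of Turán's theorem per stage, is the one Valiant used for parallel maximum finding [8]. Here the stages are spectral scales. The upper bound combines the classical substitution of graphs for nodes with a new network on two hubs.

Section 2 states the problem. Section 3 gives the lower bound and the constructions, Section 4 gives an example, and Section 5 concludes. The longer proofs are in the appendices.

*Notation:* $\mathbf 1$ is the all-ones vector and $e_i$ is the $i$-th unit vector. Spectra are multisets. The symbols $\uplus$, $\subseteq$ and $|\cdot|$ count multiplicities, and $S+c$ is the translate of $S$ by $c$. Throughout, $r\ge2$, $n=r-1$, and
$$\theta_k=\frac1{2^{k+1}-1}.$$

## 2 Preliminaries & problem formulation

A *Laplacian* is a symmetric matrix $L$ with $L\mathbf 1=0$ and weights $\omega_{uv}=-L_{uv}\ge0$ for $u\ne v$. Its edges are the pairs of positive weight, and their number is $\mathrm{ed}(L)$. A Laplacian need not be connected unless we say so.

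Consider the reduced model
$$\ddot{\hat x}+(\alpha I+\beta\hat K)\dot{\hat x}+\hat K\hat x=\hat Fu,\qquad y=\hat H\hat x, \tag{1}$$
with $\alpha,\beta>0$. The symmetric $r\times r$ matrix $\hat K$ has spectrum $\lambda+(\{0\}\uplus S)$, where $\lambda\ge0$ and $S$ consists of $n$ positive numbers. We call (1) *minimal* if $(\hat K,\hat F)$ is controllable and $(\hat K,\hat H)$ is observable. A *reconstruction* of (1) is a network
$$\ddot x+(\alpha I+\beta K)\dot x+Kx=Fu,\qquad y=Hx,\qquad K=\lambda I+L, \tag{2}$$
with $L$ a connected Laplacian and with the same transfer function as (1).

**Lemma 1.** *If $L$ is connected and $S\subseteq\operatorname{spec}L$, then (2) is a reconstruction for suitable $F,H$. If (1) is minimal, then every reconstruction satisfies $S\subseteq\operatorname{spec}L$.*

*Proof.* Matching eigenvectors gives $U$ with $U^\top U=I_r$ and $KU=U\hat K$. Take $F=U\hat F$ and $H=\hat HU^\top$.

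For the converse, the transfer function of (2) is $(1+\beta s)^{-1}H(zI+K)^{-1}F$ with $z=(s^2+\alpha s)/(1+\beta s)$. Thus $H(zI+K)^{-1}F=\hat H(zI+\hat K)^{-1}\hat F$ for all $z$. By minimality, the rank of the residue at $z=-\nu$ equals the multiplicity of $\nu$ in $\hat K$. This rank is at most the multiplicity of $\nu$ in $K$. □

**Problem 1.** Determine the least number $\mathcal E(r,k)$ such that every multiset $S$ of $r-1$ positive numbers lies in the spectrum of a connected Laplacian of order at most $r+k$ with at most $\mathcal E(r,k)$ edges.

**Remark 1.** The form $K=\lambda I+L$ is the one produced in [1]. In the semistable case $\lambda=0$ it is forced, since a connected network with a positive self-loop has a nonsingular stiffness matrix. For $\lambda>0$, allowing unequal self-loops gives a different problem, in which a diagonal $K$ is admissible if connectivity is dropped.

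Our constructions use masses at intermediate steps. A *mass network* is a Laplacian $L$ together with positive integer masses $\mathcal M=\operatorname{diag}(m_v)$. Its spectrum is that of $\mathcal M^{-1}L$, and the *rate* of node $v$ is $d_v=L_{vv}/m_v$. A plain Laplacian has unit masses. The next two lemmas are known in substance [2, 3, 5, 9].

**Lemma 2 (substitution).** *Let $v$ be a node of a mass network, and let $\mathcal N'$ be a mass network of total mass $m_v$ with spectrum $\{0\}\uplus S'$. Replace $v$ by $\mathcal N'$, and replace each edge $uv$ by edges $uv'$ of weight $\omega_{uv}m_{v'}/m_v$ for all $v'\in\mathcal N'$. The new spectrum is the old spectrum together with $S'+d_v$. The rates of the other old nodes do not change.*

*Proof.* Extend each old eigenvector by a constant on $\mathcal N'$. Extend by zero each eigenvector of $\mathcal N'$ with $\sum m_{v'}z_{v'}=0$, which shifts its eigenvalue by $d_v$. Together these give an eigenbasis. □

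**Lemma 3.** *For any multiset $S$ of $t\ge0$ nonnegative numbers, some Laplacian of order $t+1$ has spectrum $\{0\}\uplus S$. If $S$ is positive, all its weights can be taken positive.*

*Proof.* Use induction on $t$, and let $\mu=\min S$. Two nodes of masses $1$ and $t$, joined with weight $\mu t/(t+1)$, have spectrum $\{0,\mu\}$. The second node has rate $d=\mu/(t+1)$. Substitute into it a Laplacian with spectrum $\{0\}\uplus((S\setminus\{\mu\})-d)$. □

## 3 Main Results

We first bound the number of edges from below. We then construct a two-hub network for narrow spectra, and nest such networks to treat all spectra.

### 3.1 A lower bound on the number of couplings

A tight cluster of eigenvalues followed by a large gap forces many edges.

**Lemma 4.** *Let $L$ be a Laplacian of order at most $N$, where $N\ge2$, and let $\tau>0$. Suppose $L$ has $s$ eigenvalues in $[0,\tau)$, has $t$ eigenvalues in $[\tau,(1+\frac1{2N})\tau]$, and has none in $((1+\frac1{2N})\tau,N^7\tau)$. Then*
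$$\mathrm{ed}(L)\ge\frac{t(s+t)}{2s}.$$

*Proof.* Scale so that $\tau=1$. Write $L=L_h+L_l$, where $L_h$ contains the edges of weight at least $N^2/2$. Let $Q$ be the number of components of $L_h$, including isolated nodes.

Let $f$ be a unit vector of mean zero on one component. Then $1\le N(\max f-\min f)^2/4$. Cauchy–Schwarz along a path between the two extremes gives $f^\top L_hf\ge (N^2/2)(4/N^2)=2$. Since $L\succeq L_h$, at most $Q$ eigenvalues of $L$ are below $2$. Hence $Q\ge s+t$.

Let $u$ be the normalized indicator vector of a component. Then $\|Lu\|=\|L_lu\|\le N^3/2$, and the projection of $u$ on the constants has squared norm at least $1/N$. Expand $u$ in eigenvectors of $L$ and separate the eigenvalues below and above the gap:
$$u^\top Lu\le\Big(1-\frac1N\Big)\Big(1+\frac1{2N}\Big)+\frac{\|Lu\|^2}{N^7}<1-\frac1{2N}+\frac1{4N}<1.$$

Now contract each component to a node. Suppose $s+1$ of these nodes were pairwise nonadjacent. Their normalized indicators would be orthonormal and $L$-orthogonal, so $L$ would have $s+1$ eigenvalues below $1$. This is impossible, so the contracted graph has independence number at most $s$.

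By Turán's theorem [10], a simple graph with $Q$ nodes and $e$ edges has an independent set of size at least $Q^2/(Q+2e)$. Therefore $\mathrm{ed}(L)\ge Q(Q-s)/(2s)\ge t(s+t)/(2s)$. □

Each extra node supplies one eigenvalue, which can fill only one gap. We therefore prescribe $k+1$ clusters.

**Theorem 1.** *Let $k\ge0$, $N=r+k$, and $I_j=[N^{7j},(1+\frac1{2N})N^{7j}]$. There are integers $t_0,\dots,t_k\ge0$ with sum $r-1$ and the following property. If $S$ has $t_j$ entries in $I_j$ for each $j$, then every Laplacian of order at most $r+k$ whose spectrum contains $S$ has at least $r^{1+\theta_k}/16$ edges. In particular,*
$$\mathcal E(r,k)\ge\tfrac1{16}\,r^{1+\theta_k}.$$

*Proof.* Set
$$R=N\Big(\frac N{k+1}\Big)^{\theta_k},\qquad \sigma_j=R\Big(\frac{k+1}R\Big)^{2^{-j}}\quad(0\le j\le k+1).$$
The sequence $\sigma_j$ increases from $\sigma_0=k+1$ to $\sigma_{k+1}=N$, and $\sigma_{j+1}^2=R\sigma_j$. Put $s_j=\lceil\sigma_j\rceil$ and $t_j=s_{j+1}-s_j$.

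Besides $\{0\}\uplus S$, the Laplacian $L$ has at most $k$ eigenvalues. So one of the $k+1$ disjoint intervals $(\max I_j,N^{7(j+1)})$, $0\le j\le k$, contains no eigenvalue. For this $j$, at most $1+k+t_0+\dots+t_{j-1}=s_j$ eigenvalues lie below $I_j$, and at least $t_j$ lie in $I_j$. The bound in Lemma 4 decreases in $s$ and increases in $t$. Since $s_j\le2\sigma_j$,
$$\mathrm{ed}(L)\ge\frac{s_{j+1}^2}{2s_j}-\frac{s_{j+1}}2\ge\frac R4-\frac N2 .$$

We also have $\mathrm{ed}(L)\ge\operatorname{rank}L\ge r/2$. If $k>r$, this suffices because $r^{\theta_k}\le2$. If $k\le r$, then $N/2\le2\,\mathrm{ed}(L)$, and so $\mathrm{ed}(L)\ge R/12$. Finally, $R\ge r^{1+\theta_k}(k+1)^{-\theta_k}$ and $(k+1)^{\theta_k}\le2^{1/3}$. □

**Remark 2.** The entries of $S$ may be chosen distinct. By Lemma 1, the bound then applies to minimal single-input single-output models, and it persists under small perturbations when the entries are interior to the intervals.

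### 3.2 Reconstruction with two hubs

In a star, the hub moves the eigenvalues away from the rates of the leaves. A second hub can cancel this displacement for all leaves at once. The weights remain nonnegative if the spectrum is narrow enough relative to an attached mass.

**Lemma 5.** *Let $\mu_1,\dots,\mu_\ell>0$ have minimum $\mu$, and suppose $\rho_i=\mu_i/\mu\le2$ for all $i$. Let $w\ge\max\mu_i$, and let $m_i\ge1$ and $M\ge0$ be integers with*
$$\sum_{i=1}^\ell m_i\rho_i(\rho_i-1)\le4(M+1). \tag{3}$$
*Then there is a connected mass network whose spectrum contains $\{0,\mu_1,\dots,\mu_\ell\}$ and whose nodes are:*

- *two hubs $a,b$ of mass $1$;*
- *leaves $i=1,\dots,\ell$ of mass $m_i$ and rate $\mu_i$, adjacent only to hubs;*
- *if $M>0$, a ballast node of mass $M$ and rate $w$, adjacent only to $b$.*

*Proof.* Merge leaves with equal $\mu_i$, adding their masses. If $M>0$, also merge the leaves with $\mu_i=w$ into the ballast. This preserves (3). Applying Lemma 2 with edgeless networks undoes the merging and restores the multiplicities. If no leaf remains, join $a$ to $b$ with any positive weight.

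Otherwise, give the ballast the index $0$, with $m_0=M$ and $\mu_0=w$. If $M=0$, omit all terms with index $0$. Put $x_j=1/\mu_j$, ordered so that $x_0<x_1<\dots<x_\ell=1/\mu$. For $0=p_0\le p_1\le\dots\le p_\ell=1$, define
$$T_i(p)=\frac{p_i^2+(1-p_i)^2}{x_i}+\sum_{0\le j\le\ell,\ j\ne i}m_j\frac{(p_i-p_j)^2}{x_i-x_j},\qquad 1\le i\le\ell .$$

*Step 1: equalizing the $T_i$.* The increments $\delta_i=p_i-p_{i-1}$ range over a simplex. Put $h_1=T_\ell-T_1$ and $h_i=T_{i-1}-T_i$ for $i\ge2$. Then $\sum h_i=0$.

We claim that $\delta_i=0$ implies $h_i>0$. For $i\ge2$, the terms coupling $i-1$ and $i$ vanish. The remaining terms of $T_{i-1}$ and $T_i$ have the same nonnegative numerators. Each $1/(x-x_j)$ decreases on $[x_{i-1},x_i]$, and the first term decreases strictly, so $h_i>0$. For $i=1$ we have $p_1=0$ and $\ell\ge2$. Since $x_\ell\le2x_1$,
$$T_1\le\frac1{x_1}-\frac{m_\ell}{x_\ell-x_1}\le0<T_\ell .$$

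Write $h_i^+=\max(h_i,0)$. By Brouwer's theorem, Nash's map [11],
$$\delta_i\mapsto\frac{\delta_i+h_i^+}{1+\sum_jh_j^+},$$
has a fixed point. At this point $h_i^+=\delta_i\sum_jh_j^+$. If the sum were positive, every $h_i$ would be positive, by this identity when $\delta_i>0$ and by the claim when $\delta_i=0$. That contradicts $\sum h_i=0$. Hence all $h_i$ vanish, and the $T_i$ have a common value $\Gamma=T_\ell>0$.

*Step 2: the weights.* For $0\le j\le\ell$, set
$$\omega_{ja}=m_j\mu_jp_j,\qquad\omega_{jb}=m_j\mu_j(1-p_j),\qquad\omega_{ab}=\Gamma-\sum_{j=0}^{\ell} m_j\mu_jp_j(1-p_j).$$
The rates are as required. To see that $\omega_{ab}\ge0$, note that
$$\Gamma=T_\ell\ge(M+1)\mu+\sum_{j=1}^{\ell-1}m_j\frac{(1-p_j)^2}{x_\ell-x_j}.$$
For $1\le j<\ell$, the arithmetic-geometric mean inequality gives
$$\mu_jp_j(1-p_j)\le\frac{1-p_j}{x_j}\le\frac{(1-p_j)^2}{x_\ell-x_j}+\frac\mu4\rho_j(\rho_j-1).$$
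Thus (3) implies $\omega_{ab}\ge0$. Since $\Gamma>0$, the hubs are joined directly or through a leaf, and the network is connected.

*Step 3: the eigenvectors.* Extend $p$ by $p_a=1$ and $p_b=0$. Then $Lp=\Gamma(e_a-e_b)$. Fix $i\ge1$ and put
$$z_a=1-p_i,\qquad z_b=-p_i,\qquad z_j=\frac{x_i(p_j-p_i)}{x_i-x_j}\quad(j\ne i).$$
Choose $z_i$ so that $\mathbf 1^\top\mathcal Mz=0$, and let $\xi=(L-\mu_i\mathcal M)z$. For $0\le j\le\ell$,
$$\xi_j=m_j\big[(\mu_j-\mu_i)z_j-\mu_j(p_j-p_i)\big]=0 .$$
Also $\mathbf 1^\top\xi=0$, so $\xi=\xi_a(e_a-e_b)$. Finally,
$$\xi_a=(p-p_i\mathbf 1)^\top\xi=\Gamma(z_a-z_b)-\mu_i\sum_vm_v(p_v-p_i)z_v=\Gamma-T_i=0.$$
Since $z\ne0$, each $\mu_i$ is an eigenvalue. □

One extra node therefore suffices for every spectrum on which a reconstruction of order $r$ cannot remove even one edge.

**Theorem 2.** *Let $r\ge4$, let $S$ consist of $r-1$ positive numbers, and put $\kappa=\max S/\min S$.*

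*(i) A non-complete Laplacian of order $r$ with spectrum $\{0\}\uplus S$ exists if and only if $\kappa\ge r/(r-2)$.*

*(ii) If $\kappa\le r/(r-2)$, then $S$ lies in the spectrum of a connected Laplacian of order $r+1$ with at most $2r-1$ edges.*

*Proof.* (i) The symmetric matrices $X$ with $X\mathbf 1=0$ and spectrum $S$ on $\mathbf 1^\perp$ form a path-connected set. For $i\ne j$, let $u=(e_i+e_j-\frac2r\mathbf 1)/\sqrt2$ and $v=(e_i-e_j)/\sqrt2$. These vectors are orthogonal to each other and to $\mathbf 1$, with squared norms $1-2/r$ and $1$. Hence
$$2X_{ij}=u^\top Xu-v^\top Xv\le(1-2/r)\max S-\min S,$$
and some $X$ attains equality.

If the right side is negative, every realization is complete. Otherwise, follow a path from the matrix of Lemma 3 to a matrix attaining equality. At some point the largest off-diagonal entry is zero, which gives a non-complete Laplacian.

(ii) Apply Lemma 5 with unit masses and $M=0$. We have $\kappa\le2$, and the left side of (3) is at most $(r-2)\kappa(\kappa-1)\le2r/(r-2)\le4$. □

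The necessity in (i) is a weighted case of Haemers' separation inequality [12]. The corresponding threshold for three nodes appears in [5].

### 3.3 Reconstruction of arbitrary spectra

The ballast in Lemma 5 can be replaced by another network that carries larger eigenvalues. Repeating this step costs two extra nodes each time and attains the exponent of Theorem 1.

**Theorem 3.** *For all $r\ge2$ and $k\ge0$,*
$$\mathcal E(r,4k+2)\le33\,(2k+1)\,(5+\log_2r)^2\;r^{1+\theta_k}.$$

The proof is given in Appendix A. Combining the two bounds gives the order of the number of extra nodes needed for a nearly linear edge count.

**Corollary 1.** *Let $k^*(r)$ be the least $k$ with $\mathcal E(r,k)\le r(\log_2r)^3$. For all sufficiently large $r$,*
$$(1-o(1))\log_2\log_2r\le k^*(r)\le4\log_2\log_2r+6 .$$

*Proof.* Theorem 1 requires $r^{\theta_k}\le16(\log_2r)^3$. This means $2^{k+1}>\log_2r/(4+3\log_2\log_2r)$, which is the lower bound. For $k=\lceil\log_2\log_2r\rceil$ we have $r^{\theta_k}\le2$, and Theorem 3 gives $O(r\log^2r\log\log r)$ edges with $4k+2$ extra nodes. □

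A linear edge count is possible with polylogarithmically many extra nodes.

**Theorem 4.** *There is an absolute constant $c$ such that, for all $r\ge2$,*
$$\mathcal E\big(r,\lceil c(\log_2r)^5\rceil\big)\le7r+c(\log_2r)^5 .$$

The proof is given in Appendix B.

## 4 Illustrative Example

Take a minimal model (1) with $r=10$, and let $S$ consist of five copies of $40$ and four copies of $44$. Since $44/40<10/8$, Theorem 2 shows that every reconstruction on ten nodes has all $45$ edges.

With eleven nodes, Lemma 5 gives the following network:

- five leaves are joined to $a$ with weight $40$;
- four leaves are joined to $a$ with weight $43$ and to $b$ with weight $1$;
- the hubs are joined with weight $37$.

This network has $14$ edges. Differences of identical leaves give four eigenvalues $40$ and three eigenvalues $44$. Now list the values of a vector on the first leaf class, the second leaf class, $a$ and $b$. The vectors $(8,-5,0,-20)$ and $(-10,23,1,-43)$ have eigenvalues $40$ and $44$, respectively. The trace is $826$, so the spectrum is $\{0\}\uplus S\uplus\{450\}$. By Lemma 1, the mode at $450$ is hidden and the transfer function is reproduced exactly.

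## 5 Conclusion

For networks with unit masses, uniform self-loops and proportional damping, we have bounded the trade-off between extra nodes and edges in exact graph reconstruction. With $k=0,1,2,3$ extra nodes, the worst case needs at least a constant times $r^2$, $r^{4/3}$, $r^{8/7}$, $r^{16/15}$ edges, respectively. Each of these counts is reached, up to logarithmic factors, with $4k+2$ extra nodes.

The factor four between the two node counts remains open, as does the question whether $O(\log\log r)$ extra nodes give $O(r)$ edges. The spectra in Theorem 1 have condition number up to about $(r+k)^{7k}$, so well-conditioned models may admit better bounds. The constructions use Brouwer's theorem, and we make no claim about their running time.

## Appendix A. Proof of Theorem 3

Put $\Lambda=(5+\log_2n)^2$. A *chain* is a nonempty sequence of positive numbers in which each term is at least $4n$ times the preceding one. Its first term is its *root*.

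For $0<\varepsilon\le1$, an *$\varepsilon$-comb* is a nonempty multiset partitioned into chains whose roots are within a factor $1+\varepsilon$ of each other. A nonempty multiset of zeros also counts as an $\varepsilon$-comb, with each zero regarded as a one-term chain.

**Lemma 6.** *A multiset $B$ of at most $n$ nonnegative numbers contains an $\varepsilon$-comb of every size from $1$ to $\lceil\varepsilon|B|/\Lambda\rceil$.*

*Proof.* Sort the positive entries into the bins $[(1+\varepsilon)^i,(1+\varepsilon)^{i+1})$. Group the bins by $i$ modulo $q=\lceil\varepsilon^{-1}\log_2(4n)\rceil+1$. Since $1+\varepsilon\ge2^\varepsilon$, entries in different bins of one group have ratio at least $4n$. Treat the zeros as one further group.

Some group has $g\ge|B|/(q+1)\ge\varepsilon|B|/(5+\log_2n)$ entries. If these are zeros, they form a comb. Otherwise, let $\nu_s$ count the bins of this group with at least $s$ entries. Since $\sum_{s=1}^n\nu_s=g$, some $s$ satisfies $s\nu_s\ge g/(1+\ln n)$. Take $s$ entries from each of these $\nu_s$ bins and arrange them into $s$ chains, each meeting every chosen bin once. This is a comb of size at least $\varepsilon|B|/\Lambda$. Deleting last terms of chains gives all smaller sizes. □

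**Lemma 7.** *Let $c_1,\dots,c_t$ be a chain, and let $m_1,\dots,m_t$ be positive integers with sum less than $n$. There is a star with centre of mass $1$, leaves of masses $m_i$ and rates $d_i\le c_i$, and spectrum $\{0,c_1,\dots,c_t\}$.*

*Proof.* A number $\nu$ different from all $d_j$ is an eigenvalue if $1+\sum_jm_jd_j/(d_j-\nu)=0$. The eigenvector equals $1$ at the centre and $d_j/(d_j-\nu)$ at leaf $j$.

On the box $c_j/(2n)\le d_j\le c_j$, define
$$A_i(d)=1+\sum_{j\ne i}\frac{m_jd_j}{d_j-c_i}.$$
The terms with $j>i$ are positive, since $d_j\ge2c_i$. Each term with $j<i$ is at least $-m_j/(4n-1)$. Thus $A_i\ge1/2$, and the continuous map $d_i\mapsto c_iA_i/(A_i+m_i)$ sends the box into itself. At a fixed point, $d_i<c_i$ and $A_i+m_id_i/(d_i-c_i)=0$. Hence every $c_i$ is an eigenvalue. □

The next lemma adds one layer around a given network.

**Lemma 8.** *Let $C$ be an $\varepsilon$-comb and $P$ a possibly empty multiset, with $g=|C|+|P|\le n$. Suppose a number $w$ and all entries of $P$ are at least $\max C$. Let $L'$ be a Laplacian of order $M\ge\varepsilon g/2$ with spectrum $\{0\}\uplus S'$. Then there is a Laplacian $L$ of order $M+g+2$ such that*
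$$\{0\}\uplus C\uplus P\uplus(S'+w)\subseteq\operatorname{spec}L,\qquad \mathrm{ed}(L)\le\mathrm{ed}(L')+M+4g+\frac{|P|^2}{|C|}.$$
*If $\min C>0$, then $L$ is connected.*

*Proof.* Call an entry of $C$ a *site* if it is not a root, or if it is the root of a one-term chain. There are at least $|C|/2$ sites. Distribute $P$ among them as evenly as possible, so that each site receives at most $2|P|/|C|+1$ entries.

For each chain with root $\mu$, we build a Laplacian whose spectrum is the chain together with its assigned entries, all shifted by $-\mu$. For a one-term chain, Lemma 3 does this directly.

For a chain $\mu,c_1,\dots,c_t$ with $t\ge1$, let $P_i$ be the entries assigned to $c_i$. The numbers $c_i-\mu$ again form a chain. Apply Lemma 7 to them with masses $1+|P_i|$. Into leaf $i$, substitute a Laplacian with spectrum $\{0\}\uplus(P_i-\mu-d_i)$. Such a Laplacian exists by Lemma 3, because $\mu+d_i\le c_i\le\max C$.

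The orders of these chain Laplacians sum to $g$. Suppose the roots are positive. Apply Lemma 5 to the roots, with these orders as masses and with a ballast of mass $M$ and rate $w$. Condition (3) holds because its left side is at most $2\varepsilon g\le4M$. If the roots are zero, take isolated leaves instead, with two hubs and a ballast joined to $b$ with weight $Mw$.

Now substitute the chain Laplacians into the leaves and $L'$ into the ballast. Lemma 2 gives the stated order and spectrum. Connectivity is inherited from Lemma 5 when $\min C>0$.

It remains to count edges. At most $2g+M+1$ edges meet the two hubs, and at most $g-1$ further edges meet the centres of the stars. A site that receives $\pi$ entries contributes at most $\pi(\pi+1)/2$ edges. The sites therefore contribute at most $|P|^2/|C|+|P|$ edges in total. Adding $\mathrm{ed}(L')$ gives the bound. □

*Proof of Theorem 3.* Let $S$ be given and put $h=2k+2$. If $n\le h$, Lemma 3 uses at most $(k+1)r$ edges, which is enough. Assume $n\ge h+1$.

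*Block sizes.* Put $R=n^{1+\theta_k}$ and $i(j)=\min\{j,h+1-j\}$. Define
$$\gamma_j=\min\{R^{1-2^{-i(j)}},\bar\gamma\},\qquad 0\le j\le h .$$
For $\bar\gamma=1$ the sum of the $\gamma_j$ is $h+1\le n$. For $\bar\gamma=n$ it is at least $n$, since $R^{1-2^{-(k+1)}}=n$. Choose $\bar\gamma\in[1,n]$ so that the sum equals $n$. Then $\gamma_0=1$, $\gamma_h\le\sqrt R$, and
$$\gamma_{j'}^2\le R\gamma_j\quad(|j-j'|=1),\qquad\gamma_j\le\max\{\gamma_{j-1},\gamma_{j+1}\}\quad(0<j<h). \tag{A.1}$$
The first inequality follows from $\bar\gamma\le R$ when $\gamma_j=\bar\gamma$, and from $i(j')\le i(j)+1$ otherwise.

Round each $\gamma_j$ up or down to an integer $n_j$, keeping the sum equal to $n$. Then $n_0=1$ and $\gamma_j/2\le n_j\le2\gamma_j$. For $0\le j\le h-2$, put $\varepsilon_j=\min\{1,n_{j+2}/n_{j+1}\}$. By (A.1),
$$\frac{n_{j+1}^2}{\varepsilon_jn_j}\le32\max\Big\{\frac{\gamma_{j+1}^2}{\gamma_j},\frac{\gamma_{j+1}^3}{\gamma_j\gamma_{j+2}}\Big\}\le32R. \tag{A.2}$$

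*Layers.* Split $S$, in increasing order, into consecutive blocks $B_0,\dots,B_h$ of sizes $n_0,\dots,n_h$. Put $w_{-1}=0$ and $w_j=\max B_j$. For $j\le h-2$, use Lemma 6 to choose $C_j\subseteq B_j$ such that $C_j-w_{j-1}$ is an $\varepsilon_j$-comb and
$$|C_j|=\min\{n_{j+1},\lceil\varepsilon_jn_j/\Lambda\rceil\}.$$
Put $C_{h-1}=\emptyset$, and define
$$P_j=B_{j+1}\setminus C_{j+1},\qquad S_j=C_j\uplus B_{j+1}\uplus\dots\uplus B_h .$$
Then $S_j=C_j\uplus P_j\uplus S_{j+1}$. Also $S_0=S$, because $C_0=B_0$.

For $j=h-1,\dots,0$, we construct a Laplacian $L_j$ of order $|S_j|+1+2(h-1-j)$ whose spectrum contains $\{0\}\uplus(S_j-w_{j-1})$. Lemma 3 gives $L_{h-1}$, with at most $n_h^2\le4R$ edges. Given $L_{j+1}$, apply Lemma 8 with
$$C=C_j-w_{j-1},\qquad P=P_j-w_{j-1},\qquad w=w_j-w_{j-1},\qquad L'=L_{j+1}.$$
The ordering hypotheses hold because the blocks are consecutive. The mass hypothesis holds because $g\le2n_{j+1}$ and $M\ge n_{j+2}\ge\varepsilon_jn_{j+1}$.

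*Edge count.* In each layer, $M\le3n$ and $g\le n$. By (A.2), $|P_j|^2/|C_j|\le32\Lambda R$. There are $h-1=2k+1$ layers, and $\Lambda\ge25$. Hence
$$\mathrm{ed}(L_0)\le4R+(2k+1)(7n+32\Lambda R)\le33(2k+1)\Lambda R .$$
The Laplacian $L_0$ has order $r+4k+2$, and its spectrum contains $S$. It is connected because $\min C_0>0$. □

## Appendix B. Proof of Theorem 4

Put $\delta=\frac12\min S$ and $t=\lceil\log_2n\rceil+1$. We realize the entries of $S-\delta$ in rounds.

Suppose $n'\ge2t\Lambda$ entries remain. Split them, in increasing order, into $t$ consecutive blocks of size at least $n'/(2t)$. Let $2^h$ be the largest power of two not exceeding $n'/(2t\Lambda)$, so that $h<t$. Shift each block after the first by the maximum of the preceding block, as in Appendix A. By Lemma 6, the first $h+1$ blocks then contain $1$-combs of sizes $2^h,\dots,2,1$.

Starting from a single node, insert these combs from the smallest to the largest by Lemma 8, with $P=\emptyset$ and the same choice of $w$ as in Appendix A. When the comb of size $2^i$ is inserted, the current order is $M=2^i+2i$, which lies in $[2^i,2^{i+1}]$. So the lemma applies and adds at most $6\cdot2^i$ edges.

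One round thus realizes more than $n'/(4t\Lambda)$ entries. It uses at most six edges per entry and $O(t)$ additional nodes. After $O(t\Lambda\log r)=O(\log^4r)$ rounds, fewer than $2t\Lambda$ entries remain. Realize each of them by a single edge on two new nodes.

The disjoint union of all these graphs has $n+O(\log^5r)$ nodes and at most $6n$ edges, and its spectrum contains $S-\delta$. Join one new node to all its nodes with weight $\delta$. By Lemma 2, the resulting connected Laplacian has $S$ in its spectrum. It has $r+O(\log^5r)$ nodes and at most $7r+O(\log^5r)$ edges. □
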